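# How Many Directions Does a Small-Uniform Statistic Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-uniform statistic of Leung and Tam (2021) maximizes the standardized functional PCA estimator over all directions of a $k$-dimensional subspace. We ask how much power remains when only $N$ directions are examined, with the directions and their critical values chosen as well as possible. For Gaussian errors we find the exact asymptotic maximin power, at all relative growth rates of $k$ and $N$. Independent random directions attain it, and they match the full supremum if and only if $\log N/\sqrt k\to\infty$. Over smoothness classes, when $N$ is too small to reach the usual testing rate, we find the separation rate and its sharp constant, both for known and for unknown smoothness. With polynomially many directions, testing is only logarithmically easier than estimation, and adaptation costs a factor $\log\log n$ in sample size instead of the usual $\sqrt{\log\log n}$.

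**Keywords and phrases:** Adaptive testing, functional linear model, functional principal components estimator, Gaussian maxima, maximin power, random projections.

---

Inference on the slope of a *functional linear model* (FLM) often proceeds through projections of the *functional principal components estimator* (FPCA estimator). Cardot, Mas and Sarda (2007) prove asymptotic normality along one direction. Leung and Tam (2021) take a supremum over a growing subspace, and contrast it with the practice of drawing several random directions and correcting for multiplicity. Their own critical values are simulated from 625 random directions. This raises the question of what $N$ directions can achieve.

This paper answers that question in three settings. Theorem 2.1 gives the best possible power at a given truncation level. Theorem 2.2 gives the best possible power over a smoothness class, and an optimal law for the directions. Theorem 2.3 gives the exact price of not knowing the smoothness. The bounds hold for arbitrarily correlated directions and for exact calibration, so the losses are not caused by a conservative multiplicity correction.

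For unrestricted tests, minimax theory is presented in Ingster and Suslina (2003). Sharp constants go back to Ermakov (1990), and the price of adaptation to Spokoiny (1996). Hilgert, Mas and Verzelen (2013) and Lei (2014) treat the FLM. The lower bounds in these works concern all tests, so they cannot detect a restriction on $N$. Arias-Castro, Candès and Plan (2011) study the maximum over coordinate directions. Cuesta-Albertos et al. (2019) use random directions in the FLM, with nonlinear projected statistics that fall outside our class.

The closest earlier results are geometric. Building on the random polytopes of Nazarov (2003), De, Nadimpalli and Servedio (2023) show that $e^{\Theta(\sqrt k)}$ half-spaces are necessary and sufficient to approximate a ball in Gaussian measure. Their $O(\log N)$ bound on the effect of dilating a polytope points to the order of magnitude in Theorem 2.1, but gives neither the power function nor the price of adaptation. Hoehner and Kur (2025) prove optimality of random antipodal partial coverings of the sphere when $\log N=o(\sqrt k)$, and Mulgund (2026) identifies the stochastically largest Gaussian maximum. Those two comparisons fix the individual thresholds, whereas a test fixes only the overall level.

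Section 1 sets up the model. Section 2 states the results, Section 3 describes the optimal tests, and Section 4 concludes. The proofs are in the Appendix.

## 1 Functional linear model

Let $\mathscr H$ be a real separable Hilbert space. We observe
$$Y_i=\langle\rho,X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$
and test $H_0:\rho=0$ at a fixed level $\alpha\in(0,1)$. Put $\Gamma_n=n^{-1}\sum_i X_i\otimes X_i$ and $\Delta_n=n^{-1}\sum_i Y_iX_i$. Let $(\hat\lambda_j,\hat e_j)_{j\le d}$ be the eigenelements of $\Gamma_n$ with positive eigenvalues, in decreasing order. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

### 1.1 Estimation and assumptions

For a truncation $k\le d$, a positive function $f_n$ and a roughening constant $a_n\ge0$, the FPCA estimator and its standardized projection are
$$\hat\rho=\sum_{j\le k}f_n(\hat\lambda_j)\langle\Delta_n,\hat e_j\rangle\hat e_j,\qquad S_n(h)=\frac{\sqrt n\,\langle\hat\rho,h\rangle}{\sigma_\varepsilon(|Bh|+a_n)},$$
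where $Bh=(\hat\lambda_j^{1/2}f_n(\hat\lambda_j)\langle h,\hat e_j\rangle)_{j\le k}$. Only directions with $Bh\ne0$ are used. Up to a deterministic factor, the feasible small-uniform statistic is the supremum of $S_n$ over the unit ball of $\mathrm{span}\{\hat e_1,\dots,\hat e_k\}$.

**Assumption 1 (Errors).** Given the regressors, the $\varepsilon_i$ are independent $\mathcal N(0,\sigma_\varepsilon^2)$, and $\sigma_\varepsilon$ is known.

This assumption holds throughout, and all probabilities are conditional on the regressors. The next one is used only for Theorems 2.2 and 2.3.

**Assumption 2 (Eigenvalues).** There are $c_0>0$ and $\gamma>1$ such that $j_n^\gamma\hat\lambda_{j_n}\to c_0$ whenever $j_n\to\infty$ and $j_n\le n^{2/3}$.

Assumption 2 holds almost surely for i.i.d. centered Gaussian regressors with eigenvalues $\lambda_j\sim c_0j^{-\gamma}$, such as Brownian motion. Indeed, $\hat\lambda_j/\lambda_j$ is at least the smallest eigenvalue of the sample second moment matrix of the first $j$ standardized scores. Also $\hat\lambda_j$ is at most the norm of $\Gamma_n$ compressed to the population eigenvectors of index at least $j$. By the standard deviation bounds for extreme singular values of Gaussian matrices, these give $\hat\lambda_j/\lambda_j=1+O(n^{-1/6})$ uniformly in $j\le n^{2/3}$.

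### 1.2 Motivation

For $j\le d$ define
$$Z_j=\frac{\sqrt n\,\langle\Delta_n,\hat e_j\rangle}{\sigma_\varepsilon\hat\lambda_j^{1/2}},\qquad\theta_j=\frac{(n\hat\lambda_j)^{1/2}\langle\rho,\hat e_j\rangle}{\sigma_\varepsilon}.$$
Then $Z\sim\mathcal N(\theta,I_d)$ exactly. With $Z^k=(Z_1,\dots,Z_k)$ we have
$$S_n(h)=\frac{\langle Bh,Z^k\rangle}{|Bh|+a_n}.\tag{1}$$
When $a_n=0$, the supremum of $S_n$ is $|Z^k|$, the square root of the chi-square statistic of Cardot et al. (2003). It detects every signal with $\sum_{j\le k}\theta_j^2\gg\sqrt k$. A single random direction needs $\sum_{j\le k}\theta_j^2\gg k$. We study the range between these two cases.

## 2 A small-uniform statistic with $N$ directions

**Definition 2.1.** An *$N$-direction test* rejects $H_0$ when $S_n(h_i)>c_i$ for some $i\le N$. The directions $h_i$, the critical values $c_i$, and $k,f_n,a_n$ may depend on the regressors and on an independent randomization. Level and power are averaged over this randomization. For a set $\Theta$ of slopes, put
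$$\mathcal P_N(\Theta)=\sup\ \inf_{\rho\in\Theta}\mathbb P_\rho(\text{reject}),$$
where the supremum is over all $N$-direction tests of level $\alpha$.

*Remark 2.1 (Geometry).* By (1), these are the tests whose acceptance region for $Z$ is an intersection of at most $N$ half-spaces, chosen independently of $Z$. A two-sided test uses two directions. The choices of $f_n$ and $a_n$ are absorbed into $h_i$ and $c_i$.

### 2.1 Main results

Let $\zeta$ have the Gumbel distribution function $\exp(-e^{-x})$, and let $\xi$ be an independent standard normal variable. Denote the distribution function of $\zeta+b\xi$ by $\Psi_b$.

**Theorem 2.1 (Power envelope).** *Let $k,N\to\infty$ with $k\le d$, and let $r\ge0$ vary arbitrarily with $n$. Put*
$$\Theta=\Big\{\rho:\sum_{j\le k}\theta_j^2\ge r^2\Big\},\qquad b=\sqrt{\frac2k}\,\log N,\qquad\delta=\frac{r^2\log N}k .$$
*Then*
$$\mathcal P_N(\Theta)=1-\Psi_b\big(\Psi_b^{-1}(1-\alpha)-\delta\big)+o(1).$$

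*Remark 2.2 (The critical number of directions).* If $\log N=o(\sqrt k)$, the envelope is $1-(1-\alpha)^{\exp\delta}+o(1)$, so the detection scale is $r^2\asymp k/\log N$. Now take $r^2=\mu\sqrt{2k}$ with $\mu>0$ fixed, so that $\delta=\mu b$. The full supremum has limiting power $\Phi(\mu-\Phi^{-1}(1-\alpha))$. The envelope tends to this value if and only if $\log N/\sqrt k\to\infty$. For bounded $b$ it stays strictly below, by uniqueness in the Neyman–Pearson lemma.

We next consider smoothness classes. For $p\ge1$ and $\tau>0$ define
$$k_p(\tau)=\left(\frac{(\gamma p+1)c_0^p\,n}{\sigma_\varepsilon^2\tau}\right)^{1/(\gamma p+1)},\qquad\epsilon_p^2(\tau)=\frac{\sigma_\varepsilon^2\tau\,k_p(\tau)}n,$$
$$\Theta_p(\tau)=\big\{\rho=\Gamma_n^{(p-1)/2}v:\ \|v\|\le1,\ \|\Gamma_n^{1/2}\rho\|\ge\epsilon_p(\tau)\big\}.$$
For $p=1$ the smoothness constraint is the unit ball of $\mathscr H$. Separation is measured in the empirical prediction norm, and $\epsilon_p^2(\tau)\asymp(\tau/n)^{\gamma p/(\gamma p+1)}$.

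**Theorem 2.2 (Known smoothness).** *Let Assumption 2 hold, and fix $p\ge1$ and $\delta>0$. If $N\to\infty$ and $\log N=o(n^{1/(2\gamma p+1)})$, then*
$$\mathcal P_N\big(\Theta_p(\delta/\log N)\big)\to1-(1-\alpha)^{\exp\delta}.$$

**Theorem 2.3 (Unknown smoothness).** *Let Assumption 2 hold, and fix $1\le p_-<p_+$ and $\kappa>0$. Suppose that $\liminf\log N/\log\log n>1$ and $\log N=o(n^{1/(2\gamma p_++1)})$. Put*
$$\tau=\kappa\,\frac{\log\log n}{\log(N/\log n)}.$$
*Then*
$$\mathcal P_N\Big(\bigcup_{p_-\le p\le p_+}\Theta_p(\tau)\Big)\to\begin{cases}\alpha,&\kappa<1,\\1,&\kappa>1.\end{cases}$$

*Proof outline.* There are three steps.

*Step I: Bonferroni domination.* The power function of any $N$-direction test is bounded by a Bonferroni sum of the same level, built on other directions. This limits how many scales a test can examine at once, and gives the negative half of Theorem 2.3.

*Step II: Polyhedra and spheres.* As a sphere expands, the fraction of it inside a polyhedron cannot fall asymptotically faster than a Gumbel curve. We prove an exact inequality for nonnegatively correlated directions, and reduce to that case by conditioning. This bounds the power in Theorems 2.1 and 2.2.

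*Step III: Random directions.* The tests of Section 3 attain these bounds. ∎

*Remark 2.3 (Rates).* The squared separation rate in Theorem 2.2 is $(n\log N)^{-\gamma p/(\gamma p+1)}$. For $N$ polynomial in $n$, this is the estimation rate up to a logarithm. The unrestricted testing rate $n^{-2\gamma p/(2\gamma p+1)}$ therefore requires $\log N\gtrsim n^{1/(2\gamma p+1)}$. This many directions also suffice: apply Theorem 2.1 with $k\asymp n^{2/(2\gamma p+1)}$, noting that truncation removes at most $\hat\lambda_k^p$ from $\|\Gamma_n^{1/2}\rho\|^2$. For Brownian regressors and $\|\rho\|\le1$, the number needed is $\exp(\Theta(n^{1/5}))$.

## 3 Hypothesis testing

The optimal tests have a common form.

1. Compute the empirical eigenelements, and take $a_n=0$.
2. Draw independent vectors $g_i$ as follows.
   - **Uniform (Theorem 2.1).** Draw $N$ vectors uniformly on the unit sphere of $\mathbb R^k$.
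   - **Tapered (Theorem 2.2).** Take $\tau=\delta/\log N$ and $k=\lfloor k_p(\tau)\rfloor$. Draw $N$ vectors from $\mathcal N(0,\mathrm{diag}\,\omega)$, where
   $$\omega_j\propto\big(1-(\hat\lambda_k/\hat\lambda_j)^p\big)_+,\qquad\textstyle\sum_j\omega_j=1.\tag{2}$$
   - **Adaptive (Theorem 2.3).** Take an equispaced grid of $m=\lceil\log n\,\log\log n\rceil$ values of $p$, from $p_-$ to $p_+$. For each, draw $\lfloor N/m\rfloor$ tapered vectors, using the $\tau$ of that theorem.
3. Compute $W=\max_i\langle g_i,Z\rangle$, padding the $g_i$ with zeros. Equivalently, $W=\max_i|g_i|S_n(h_i)$, where $Bh_i$ is a positive multiple of $g_i$.
4. Reject when $W$ exceeds its $(1-\alpha)$-quantile under $Z\sim\mathcal N(0,I)$, computed jointly over $Z$ and the $g_i$.

The taper (2) has the shape of Ermakov's (1990) weights for quadratic tests. Here it serves as the covariance of the directions.

*Remark 3.1 (Calibration).* The statistic and its critical value should use the same number of directions. By the union bound, the 5% critical value for any 625 directions is below $3.8$. When $k=17$ and $a_n=0$, the full supremum exceeds $3.8$ with null probability greater than $1/2$. This mismatch may contribute to the over-rejection at large truncations reported by Leung and Tam (2021).

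## 4 Concluding remarks

When the number of directions is limited, no choice of directions improves asymptotically on independent draws from the right law. Below the critical number of directions, the separation rate is the estimation rate at sample size $n\log N$.

Our results assume Gaussian errors with known variance, and the smoothness classes are defined through $\Gamma_n$. In the window $\log N\asymp n^{1/(2\gamma p+1)}$ we obtain the rate over these classes, but not the sharp constant.

## Appendix: Proofs

Throughout, $G$ is a standard Gaussian vector and $\ell=\log N$. The Ornstein–Uhlenbeck semigroup is $P_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$. Matrices carry the Frobenius inner product and norm.

### A.1 Step I

**Proposition A.1.** *Let $K\subset\mathbb R^d$ be an intersection of $N$ half-spaces. There are $z_i\in[-\infty,\infty]$ and vectors $v_i$ with $|v_i|\le1$ such that*
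$$\mathbb P(G+\theta\notin K)\le\sum_{i\le N}\Phi(z_i+\langle v_i,\theta\rangle)\quad\text{for all }\theta,$$
*with equality at $\theta=0$.*

*Proof.* If $K=\bigcap H_i$, its complement is the disjoint union of the convex sets $C_i=(H_1\cap\dots\cap H_{i-1})\setminus H_i$. Null sets contribute nothing. Ehrhard's (1983) inequality states that $C\mapsto\Phi^{-1}(\mathbb P(G\in C))$ is concave under Minkowski combinations of convex sets. Hence $\theta\mapsto\Phi^{-1}(\mathbb P(G+\theta\in C_i))$ is concave. It is 1-Lipschitz by the Neyman–Pearson lemma. Bound it by its tangent at $0$, and sum over $i$. ∎

**Proposition A.2.** *Let $J_1,\dots,J_m$ be disjoint sets of coordinates. Choose $s\le m$ uniformly. Let the $\theta_j$ be independent $\mathcal N(0,\tau)$ for $j\in J_s$, and zero otherwise. For $N\ge3$, the average power of any $N$-direction test of level $\alpha$ is at most*
$$\alpha+\frac{4\tau(1+\tau)\log N}m\,N^{\tau/(1+\tau)}.$$

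*Proof.* Condition on the randomization and apply Proposition A.1. Put $\alpha_i=\Phi(z_i)$ and $x_{is}=\tau\sum_{j\in J_s}v_{ij}^2$, so that $\sum_sx_{is}\le\tau$. Given $s$, the average power is at most
$$\sum_i\Phi\big(z_i/\sqrt{1+x_{is}}\big)\le\sum_i\alpha_i^{1/(1+x_{is})}.$$
This inequality is clear for the terms with $z_i\ge0$. For $z_i<0$, use that $-\log\bar\Phi(y)-y^2/2$ is positive and concave on $[0,\infty)$, so that $-y^{-2}\log\bar\Phi(y)$ decreases.

Put $q=1/(1+\tau)$. For $0\le x\le\tau$, the mean value theorem gives $\alpha_i^{1/(1+x)}\le\alpha_i+x\alpha_i^q\log(1/\alpha_i)$. The average over $s$ is therefore at most
$$\sum_i\alpha_i+\frac\tau m\sum_i\alpha_i^q\log(1/\alpha_i).$$
In the last sum, a term with $\alpha_i\le N^{-2/q}$ is at most $(2/q)\alpha_i^{q/2}\le2/(qN)$. The other terms add up to at most $(2\ell/q)\sum_i\alpha_i^q\le(2\ell/q)N^{1-q}$. Finally, $\sum_i\alpha_i$ has mean at most $\alpha$ over the randomization. ∎

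### A.2 Step II

In this step $u_1,\dots,u_N\in\mathbb R^k$ are unit vectors, and
$$M_i(x)=\langle u_i,x\rangle-t_i,\qquad M=\max_iM_i.$$
Removing redundant constraints, we take the $u_i$ distinct. The maximizing index $I$ at the point $G$ is then almost surely unique.

The first lemma is related to Neeman's (2014) noise stability inequality, which yields a version for integer powers.

**Lemma A.3.** *Suppose that $\langle u_i,u_j\rangle\ge0$ and $t_i\le D$ for all $i,j$, where $D\ge0$. Then, for $z\ge0$,*
$$\mathbb P(M(G)\le-z)\ge\mathbb P(M(G)\le0)^{\exp((D+2)z)}.$$

*Proof.* Put $K=\{M\le0\}$, $H_i=\{M_i\le0\}$ and $F(y)=\mathbb P(M(G)\le y)\in(0,1)$. Let $\mu_i$ be Gaussian surface measure on the $i$th facet of $K$. We use the entropy identity for $P_t$, then $\nabla P_t=e^{-t}P_t\nabla$ and the symmetry of $P_t$:
$$F(0)\log\frac1{F(0)}=\int_0^\infty\mathbb E\frac{|\nabla P_t1_K|^2}{P_t1_K}(G)\,dt=\sum_i\int_0^\infty e^{-t}\!\int P_t\big(-\partial_{u_i}\log P_t1_K\big)\,d\mu_i\,dt.\tag{3}$$

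The ratio $P_t1_K/P_t1_{H_i}$ is the probability that a Gaussian vector lies in $K$, given that it lies in $H_i$. Move its mean along $u_i$. The truncated $u_i$-coordinate increases stochastically, and the independent orthogonal component is unaffected. Since $\langle u_i,u_j\rangle\ge0$ for all $j$, the ratio does not increase. Hence
$$-\partial_{u_i}\log P_t1_K\ge-\partial_{u_i}\log P_t1_{H_i}.$$
After applying $P_t$, the right side is constant on $\partial H_i$. Its time integral is evaluated by applying (3) to $H_i$ alone. This gives
$$F(0)\log\frac1{F(0)}\ge\sum_i\mu_i(\mathbb R^k)\,\frac{\Phi(t_i)\log(1/\Phi(t_i))}{\phi(t_i)}.$$

The fraction is at least $1/((t_i)_++2)$. To check this, use $\phi(y)/\bar\Phi(y)\le y+1$ for $y\ge0$, together with $\log(1/\Phi(t))\ge\bar\Phi(t)$ for $t\ge0$ and $\log(1/\Phi(t))\ge\log2+t^2/2$ for $t\le0$.

The same argument applies to $M-y$ for every $y\le0$. By the coarea formula, $F$ is absolutely continuous and $F'$ is the total surface measure of the level set. Thus $F'\le(D+2)F\log(1/F)$ almost everywhere on $(-\infty,0]$. Integrating gives the claim. ∎

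The next lemma will rule out negative correlations among the relevant directions. It plays the role of Talagrand's positivity principle (see Panchenko, 2007). The use of convex order was suggested by Hargé (2004).

**Lemma A.4.** *For $\beta,s>0$, let $\pi_j(x)\propto e^{\beta M_j(x)}$ be probability weights, and put $\bar u=\sum_j\pi_ju_j$. There is a Sobolev map $w:\mathbb R^k\to\mathbb R^k$ with*
$$\mathbb E|w(G)|^2\le1,\qquad\mathbb E\|\nabla w(G)\|\le1+\sqrt{s\,(\mathbb EM(G)+\max_it_i)},$$
*such that $V=G-s(\bar u(G)-w(G))$ satisfies $\mathbb E\varphi(V)\le\mathbb E\varphi(G)$ for every convex Lipschitz $\varphi$.*

*Proof.* Draw $J$ with $\mathbb P(J=j\mid G)=\pi_j(G)$, and put $u=u_J$. Consider the Hilbert space of $\mathbb R^k$-valued functions $g(G,J)$, weakly differentiable in $G$, with $\mathbb E|g|^2+\mathbb E\|\nabla g\|^2<\infty$. Write $\bar g=\mathbb E[g\mid G]$ and $g^\circ=g-\bar g$. Since $\nabla\pi_j=\beta\pi_j(u_j-\bar u)$,
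$$\nabla\bar g=\mathbb E\big[\nabla g+\beta g^\circ(u^\circ)^\top\mid G\big].\tag{4}$$
Gaussian integration by parts then gives
$$\mathbb E\langle G,g\rangle=\mathbb E\operatorname{tr}\nabla g+\beta\,\mathbb E\langle u^\circ,g^\circ\rangle.\tag{5}$$
Taking $g=u$ shows that $\beta\,\mathbb E|u^\circ|^2=\mathbb E\langle G,u\rangle\le\mathbb EM(G)+\max_it_i$.

By the Riesz representation theorem there is an $f$ such that, for every $g$,
$$\mathbb E\langle f,g\rangle+\mathbb E\langle\nabla f,\nabla g\rangle+\frac\beta s\mathbb E\langle f^\circ,g^\circ\rangle=\mathbb E\langle u,g\rangle.\tag{6}$$
With $g=f$, each of the three terms on the left is at most 1. Put $w=\bar f$. The two stated bounds follow from (4) and Cauchy–Schwarz.

Let $\tilde V=G-s(u-f)$ and $A=s\nabla f$. Combining (5) and (6) gives
$$\mathbb E\langle\tilde V,g\rangle=\mathbb E\langle I_k-A,\nabla g\rangle-\frac\beta s\mathbb E\langle\tilde V^\circ,g^\circ\rangle.$$
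Take $g=\nabla\psi(\tilde V)$, where $\psi=P_t\varphi$ and $t>0$. The function $\psi$ is convex with bounded gradient and Hessian. Monotonicity of $\nabla\psi$ gives $\mathbb E\langle\tilde V^\circ,g^\circ\rangle\ge0$. With $H=\nabla^2\psi(\tilde V)$ we have $\nabla g=H(I_k+A)$, and so
$$\langle I_k-A,\nabla g\rangle=\operatorname{tr}H-\operatorname{tr}(A^\top HA)\le\operatorname{tr}H.$$
It follows that
$$\frac d{dt}\mathbb EP_t\varphi(\tilde V)=\mathbb E\big[\operatorname{tr}H-\langle\tilde V,\nabla\psi(\tilde V)\rangle\big]\ge0.$$
Letting $t$ run from $0$ to $\infty$ gives $\mathbb E\varphi(\tilde V)\le\mathbb E\varphi(G)$. Since $V=\mathbb E[\tilde V\mid G]$, Jensen's inequality finishes the proof. ∎

We now condition on a slightly perturbed copy of $G$, a device used for the Gaussian free field by Biskup and Louidor (2016).

**Lemma A.5.** *Fix $x\ge0$ and $T\ge1+x$. Consider any sequence of functions $M$, in any dimensions, with $\max_it_i\le L+1$ and $L\to\infty$. Put $\nu=T/L$, write $G=\sqrt{1-\nu^2}\,G_0+\nu G_1$ with $G_0,G_1$ independent standard Gaussian vectors, and let $F(z)=\mathbb P(M(G)\le z/L\mid G_0)$. Then*
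$$\limsup\mathbb E\big(F(0)^{\exp x}-F(-x)\big)_+\le\chi_x(T),$$
*where $\chi_x(T)$ depends only on $x$ and $T$, and tends to $0$ as $T\to\infty$.*

*Proof.* The Gaussian Poincaré inequality gives $\operatorname{Var}M(G)\le1$. If $|\mathbb EM(G)|\to\infty$, then $F(0)$ and $F(-x)$ both tend to 0 or both tend to 1. Passing to subsequences, we may assume that $\mathbb E|M(G)|$ is bounded.

Fix $\eta\in(0,1)$, and put $D=T+\sqrt T$ and $h=L^{-15/16}$. Apply Lemma A.4 with $s=\sqrt L$, and with $\beta$ so large that $\mathbb E|\bar u(G)-u_I|\le1/L$. Then $\mathbb E\|\nabla w(G)\|=O(L^{3/4})$.

*The field $w$.* Suppose that $G=G'\cos\vartheta+G''\sin\vartheta$, with $G',G''$ independent standard Gaussian vectors. Along the rotation from $G'$ to $G$, position and velocity are independent standard Gaussian vectors. Therefore
$$\mathbb E|w(G)-w(G')|\le\vartheta\,\mathbb E\|\nabla w(G)\|=O(\vartheta L^{3/4}).\tag{7}$$
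In particular, $\mathbb E|w(G)-w(G_0)|\to0$.

Now take $\sin\vartheta=L^{-7/8}$. On any line with unit direction $e$, convexity of $M$ gives $\int|\partial_eM|\,1\{|M|\le h\}\le4h$. Condition on $G'$ and choose $e$ parallel to $w(G')$. The conditional density of $\langle G,e\rangle$ is at most $L^{7/8}/\sqrt{2\pi}$, so
$$\mathbb E\big[|\langle w(G'),u_I\rangle|\,1\{|M(G)|\le h\}\big]\le2hL^{7/8}\to0.$$
Using (7) twice, we obtain
$$\mathbb E\big[|\langle w(G_0),u_I\rangle|\,1\{|M(G)|\le h\}\big]\to0.\tag{8}$$

*A nearly positively correlated family.* Put $A=\sqrt{1-\nu^2}\,G_0$ and $d_i=-M_i(A)/\nu$. Define the $G_0$-measurable sets
$$\mathcal A=\{j:d_j\le D,\ \langle w(G_0),u_j\rangle\ge-\eta/2\},\qquad\mathcal G=\{i\in\mathcal A:\langle u_i,u_j\rangle\ge-\eta\ \text{for all }j\in\mathcal A\}.$$
Let $E=\{-x/L<M(G)\le h\}$. We claim that
$$\limsup\mathbb P(E,\ I\notin\mathcal G)\le\bar\Phi(\sqrt T-x/T).\tag{9}$$

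Write $G_1=\nu G+\sqrt{1-\nu^2}\,G^\perp$, where $G^\perp$ is standard Gaussian and independent of $G$. On $E$ we have $\langle u_I,G\rangle\le L+1+h$, and hence
$$d_I=\langle u_I,G_1\rangle-M(G)/\nu\le T+x/T+o(1)+\sqrt{1-\nu^2}\,\langle u_I,G^\perp\rangle.$$
The last inner product is standard normal. Together with (8), this proves (9) with $\mathcal A$ in place of $\mathcal G$.

For every $j\in\mathcal A$ we have
$$M_j(G)=2M_j(A)-M_j(A-\nu G_1)\ge-2\nu D-M(A-\nu G_1),$$
$$M_j(G)-s\langle\bar u(G)-w(G),u_j\rangle=M_j(V)\le M(V).$$
Thus $\langle u_I,u_j\rangle\ge-\eta/2-R$ simultaneously for all $j\in\mathcal A$, where
$$R=|u_I-\bar u(G)|+|w(G)-w(G_0)|+\frac{2\nu D+M(A-\nu G_1)_++M(V)_+}s.$$
The vector $A-\nu G_1$ is standard Gaussian, and $\mathbb EM(V)_+\le\mathbb EM(G)_+$ by Lemma A.4. So $\mathbb ER\to0$, which proves (9).

*Conclusion.* Condition on $G_0$, and put $m=\max_{i\in\mathcal G}(\langle u_i,G_1\rangle-d_i)$, with $\max\emptyset=-\infty$. Then $\nu m\le M(G)$, with equality when $I\in\mathcal G$. For an independent standard normal $\xi$, the variables
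$$\frac{\langle u_i,G_1\rangle+\sqrt\eta\,\xi}{\sqrt{1+\eta}},\qquad i\in\mathcal G,$$
have unit variances and nonnegative correlations. Apply Lemma A.3 to compare $m+\sqrt\eta\,\xi$ at the levels $\eta^{1/4}$ and $-x/T-\eta^{1/4}$. Since $\mathbb P(\sqrt\eta\,|\xi|>\eta^{1/4})\le\sqrt\eta$, we get
$$\mathbb P(m\le-x/T\mid G_0)\ge(F(0)-\sqrt\eta)_+^\Lambda-\sqrt\eta,\qquad\Lambda=e^{(D+3)(x/T+2\eta^{1/4})}.$$
Moreover,
$$F(-x)\ge\mathbb P(m\le-x/T\mid G_0)-\mathbb P(E,\,I\notin\mathcal G\mid G_0)-\mathbb P(M(G)>h\mid G_0).$$
Since $\operatorname{Var}(M(G)\mid G_0)\le\nu^2$, we have $F(0)\,\mathbb P(M(G)>h\mid G_0)\le(\nu/h)^2$, and $\nu/h\to0$. So either the last term above is at most $\nu/h$, or $F(0)\le\nu/h$. In the second case the positive part in the lemma is itself at most $\nu/h$.

Take expectations, use (9), and let $\eta\to0$. The lemma follows with
$$\chi_x(T)=\bar\Phi(\sqrt T-x/T)+\sup_{0\le y\le1}\big|y^{\exp x}-y^{\exp((D+3)x/T)}\big|.\qquad∎$$

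From now on, $U$ is uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$.

**Lemma A.6.** *Let $L\to\infty$, $L^4=O(k)$ and $\max_it_i\le L$. Put $H(z)=\mathbb P(M(U)\le z/L)$. Then $H(-x)\ge H(0)^{\exp x}-o(1)$, uniformly for $x\ge0$ in bounded sets.*

*Proof.* We may assume that $\min_it_i\ge-L$, since otherwise $H(0)\le L^{-2}$. Fix $\eta>0$ and use the notation of Lemma A.5. The event
$$E_0=\big\{\big||G_0|/\sqrt k-1\big|\le\eta/L^2\big\}$$
eventually has probability at least some $c_\eta>0$, because $L^2=O(\sqrt k)$. Also $|G|^2-|G_0|^2=O_{\mathbb P}(\nu\sqrt k)$, so $|G|-|G_0|=o_{\mathbb P}(1)$. Given $E_0$, the vector $G$ is rotation invariant, and $L^2\big||G|/\sqrt k-1\big|\le\eta+o_{\mathbb P}(1)$. Rescaling $G$ to radius $\sqrt k$ thus moves every threshold by at most $2\eta/L$, with probability tending to one. For fixed $z$, it follows that
$$H(z-2\eta)-o(1)\le\mathbb E[F(z)\mid E_0]\le H(z+2\eta)+o(1).$$
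Apply Lemma A.5 to $M-2\eta/L$, with $x+4\eta$ in place of $x$. Jensen's inequality gives
$$H(-x)\ge H(0)^{\exp(x+4\eta)}-\chi_{x+4\eta}(T)/c_\eta-o(1).$$
Let $T\to\infty$ and then $\eta\to0$. Uniformity in $x$ follows from the monotonicity of $H$. ∎

**Proposition A.7.** *In the notation of Theorem 2.1, let $(\theta_1,\dots,\theta_k)$ be uniform on the sphere of radius $r$, and let the other coordinates be zero. Every $N$-direction test of level $\alpha$ has average power at most $1-\Psi_b(\Psi_b^{-1}(1-\alpha)-\delta)+o(1)$.*

*Proof.* The coordinates of $Z$ beyond $k$ have the same law under both hypotheses. We treat them as part of the randomization and work in $\mathbb R^k$, along subsequences.

Suppose first that $b\to\infty$. The likelihood ratio increases with $|Z^k|$, so the chi-square test is most powerful. Its power is $\Phi(r^2/\sqrt{2k}-\Phi^{-1}(1-\alpha))+o(1)$. This is the stated bound, because $\delta/b=r^2/\sqrt{2k}$.

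If $b$ is bounded and $\delta\to\infty$, there is nothing to prove. So assume that $b$ and $\delta$ have finite limits, denoted by the same letters. Under both hypotheses $Z^k$ is rotation invariant. The variable $\ell(|Z^k|^2/k-1)$ converges in law to $b\xi$ under the null, and to $b\xi+\delta$ under the alternative.

Take any sequence of deterministic acceptance regions $K=\{M\le0\}$ with at most $N$ constraints. (The empty set and the whole space satisfy the inequality below trivially.) Put
$$Q_n(y)=\mathbb P\big(\sqrt{1+y/\ell}\;U\in K\big).$$
The density of $U_1$ is proportional to $(1-v^2/k)^{(k-3)/2}$, and is at most a constant times $\phi(v)$. By the union bound, deleting the constraints with $t_i>\sqrt{2\ell}$ changes $Q_n$ by $O(\ell^{-1/2})$ on bounded sets. Delete them, and put $L=\sqrt{2\ell}+1$. If some $t_i<-\sqrt L$, then $Q_n=o(1)$ on bounded sets. Otherwise, replacing $y$ by $y'\ge y$ lowers each threshold $t_i/\sqrt{1+y/\ell}$ by at most $(y'-y+o(1))/L$, and raises it by at most $o(1/L)$. In either case, by Lemma A.6,
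$$Q_n(y)^{\exp(y'-y)}-o(1)\le Q_n(y')\le Q_n(y)+o(1),$$
uniformly on bounded sets. Along a subsequence, $Q_n$ therefore converges locally uniformly to a continuous $Q$ such that
$$y\mapsto-e^{-y}\log Q(y)\ \text{ is nonincreasing.}\tag{10}$$
The limiting acceptance probabilities are $A_0=\mathbb EQ(b\xi)$ and $A_1=\mathbb EQ(b\xi+\delta)$.

We claim that $A_1\ge\mathcal T(A_0)$, where $\mathcal T(a)=\Psi_b(\Psi_b^{-1}(a)-\delta)$. This is immediate from (10) if $b=0$ or $A_0\in\{0,1\}$. Otherwise, put $q=\Psi_b^{-1}(A_0)$ and $Q^*(y)=\exp(-e^{y-q})$, so that $\mathbb E(Q-Q^*)(b\xi)=0$. By (10), $Q-Q^*$ changes sign at most once, from negative to positive. The likelihood ratio of $b\xi+\delta$ to $b\xi$ is nondecreasing. Hence $\mathbb E(Q-Q^*)(b\xi+\delta)\ge0$, which is the claim.

The sequence $K$ was arbitrary, so the claim holds for the actual acceptance probabilities up to an error $o(1)$, uniformly in $K$. The function $\mathcal T$ is increasing. It is convex because $\zeta+b\xi$ has a log-concave density. Averaging over the randomization, Jensen's inequality bounds the acceptance probability under the alternative below by $\mathcal T(1-\alpha)-o(1)$. ∎

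### A.3 Step III

**Proof of Theorem 2.1.** Proposition A.7 gives the upper bound. For uniform directions, $W=|Z^k|\,C/\sqrt k$, where $C$ is independent of $Z$ and is distributed as the maximum of $N$ independent copies of $U_1$. Such maxima are studied by Zhang (2017); we derive what we need. The critical value is eventually positive, so the power increases with $\sum_{j\le k}\theta_j^2$. We may therefore take this sum equal to $r^2$. By the same monotonicity, it suffices to treat subsequences on which $\delta/(1+b)$ converges to a finite limit.

For $k\ge6$ the density of $U_1$ is log-concave, with logarithmic derivative $-(k-3)v/(k-v^2)$. Its hazard rate is thus at least $v/2$ for $v>0$, and is asymptotic to $v$ when $v\to\infty$ and $v=o(\sqrt k)$. Define $v_N$ by $\mathbb P(U_1>v_N)=1/N$.

Suppose that $b$ and $\delta$ converge to finite limits. Then $v_N^2\sim2\ell$ and $N\,\mathbb P(U_1>v_Ne^{z/(2\ell)})\to e^{-z}$. Hence $2\ell\log(C/v_N)$ converges in law to $\zeta$. Independently, $\ell\log(|Z^k|^2/k)$ converges in law to $b\xi+\delta$. So $2\ell\log(W/v_N)$ converges in law to $\zeta+b\xi+\delta$, which gives the stated power.

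Suppose that $b\to\infty$. Monotonicity of $v_N$ in $N$ and the previous case give $v_N^2/\sqrt k\to\infty$. The lower bound on the hazard rate then gives $\sqrt k\log(C/v_N)\to0$ in probability. The test therefore has the same limiting power as the chi-square test. ∎

For the other two theorems we need a property of the taper. With $k=\lfloor k_p(\tau)\rfloor$, in both theorems $\tau$ is bounded, $k\to\infty$ and $k=o(n^{2/3})$. Also
$$k\tau^2\asymp(n\tau^{2\gamma p+1})^{1/(\gamma p+1)}\to\infty.$$
In Theorem 2.3 we even have $k\tau^2/\log\log n\to\infty$, because $\tau\ge\kappa\log\log n/\ell$. These statements are uniform in $p$. By Assumption 2 and dominated convergence,
$$\hat\lambda_k^p\sim\frac{\epsilon_p^2(\tau)}{\gamma p+1},\qquad\frac1k\sum_{j\le xk}\Big(\frac{\hat\lambda_k}{\hat\lambda_j}\Big)^p\to\frac{x^{\gamma p+1}}{\gamma p+1}\quad(0<x\le1).\tag{11}$$
The vectors $\theta$ arising from $\Theta_p(\tau)$ are exactly those with
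$$\sum_j\hat\lambda_j^{-p}\theta_j^2\le n/\sigma_\varepsilon^2,\qquad|\theta|^2\ge\tau k_p(\tau).\tag{12}$$

**Lemma A.8.** *Let $R=\sum_j\omega_jZ_j^2$, with $\omega$ as in (2). Under the null, $\mathbb P(|R-1|>\eta\tau)\le2e^{-c\eta^2k\tau^2}$ for $0<\eta<1$ and a constant $c>0$. Uniformly over $\Theta_p(\tau)$,*
$$R\ge1+(1-o_{\mathbb P}(1))\tau.$$
*The last statement remains true if $k$ and $\omega$ are computed from some $p'\ge p$ with $(p'-p)\log n\to0$.*

*Proof.* We treat general $p'$, for which $k_{p'}(\tau)\sim k_p(\tau)$. By (11), the unnormalized weights sum to $(1+o(1))k\gamma p/(\gamma p+1)$. So $\max_j\omega_j=O(1/k)$, and the null bound is Bernstein's inequality.

Since $(1-y^{p'})_+\ge1-y^p$ for $y\ge0$, (11) and (12) give
$$\mu:=\sum_j\omega_j\theta_j^2\ge(1-o(1))\,\frac{\gamma p+1}{k\gamma p}\cdot\frac n{\sigma_\varepsilon^2}\big(\epsilon_p^2(\tau)-\hat\lambda_k^p\big)=(1-o(1))\tau.$$
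Now $\mathbb ER=1+\mu$ and $\operatorname{Var}R=O((1+\mu)/k)=o(\mu^2)$. Apply Chebyshev's inequality. ∎

**Proof of Theorem 2.2.** Here $\tau=\delta/\ell$. For tapered directions, $W=\sqrt R\,C$, where $C$ is independent of $R$ and is the maximum of $N$ independent standard normal variables. The variable $2\ell\log(C/\bar\Phi^{-1}(1/N))$ converges in law to $\zeta$. By Lemma A.8, $\ell\log R$ is $o_{\mathbb P}(1)$ under the null, and at least $\delta-o_{\mathbb P}(1)$ uniformly over the alternative. The power is therefore at least $1-(1-\alpha)^{\exp\delta}-o(1)$.

For the converse, fix $\eta\in(0,1)$. Let $\theta$ be uniform on the sphere of squared radius $\tau k_p(\tau)$ in the first $\lfloor(1-\eta)k\rfloor$ coordinates. By (11) and the law of large numbers,
$$\frac{\sigma_\varepsilon^2}n\sum_j\hat\lambda_j^{-p}\theta_j^2\to(1-\eta)^{\gamma p}<1$$
in probability. So (12) holds with probability tending to one. Since $k\tau^2\to\infty$, Proposition A.7 applies with $b\to0$ and limiting shift $\delta/(1-\eta)$. Let $\eta\to0$. ∎

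**Proof of Theorem 2.3.** Put $\lambda=\log N/\log\log n$, so that eventually $\lambda\ge\lambda_0>1$. For $\kappa'>0$ and $\tau'=\kappa'/(\lambda-1)$ we have
$$N^{\tau'/(1+\tau')}=(\log n)^{e(\kappa')},\qquad e(\kappa')=\frac{\kappa'}{1+(\kappa'-1)/\lambda}.\tag{13}$$
If $\kappa'<1$ then $\limsup e(\kappa')<1$, and if $\kappa'>1$ then $\liminf e(\kappa')>1$. The $\tau$ of the theorem equals $\kappa/(\lambda-1)$.

*The case $\kappa<1$.* Choose $\eta\in(0,1/2)$ with $\kappa'=\kappa/(1-\eta)^2<1$. The function $p\mapsto\log k_p(\tau)$ is continuous, and its range on $[p_-,p_+]$ has length of order $\log n$. So there are $m\asymp\log n$ values $p_s$ for which the blocks
$$J_s=\{j:\eta^2k_{p_s}(\tau)<j\le(1-\eta)k_{p_s}(\tau)\}$$
are disjoint. Use the prior of Proposition A.2 with variance $\tau'=\tau/(1-\eta)^2$. By (11) and the law of large numbers, uniformly in $s$,
$$\frac{|\theta|^2}{\tau k_{p_s}(\tau)}=\frac{1-\eta-\eta^2}{(1-\eta)^2}+o_{\mathbb P}(1),\qquad\frac{\sigma_\varepsilon^2}n\sum_j\hat\lambda_j^{-p_s}\theta_j^2\le(1-\eta)^{\gamma p_s-1}+o_{\mathbb P}(1).$$
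The first constant exceeds 1, and the second is at most $(1-\eta)^{\gamma-1}<1$. By (12), the prior charges the alternative with probability tending to one. Since $\tau'$ is bounded and $\tau'\log N=O(\log\log n)$, Proposition A.2 and (13) bound the maximin power by
$$\alpha+O\big((\log n)^{e(\kappa')-1}\log\log n\big)+o(1)=\alpha+o(1).$$
The value $\alpha$ is attained by a test that ignores the data.

*The case $\kappa>1$.* Use the adaptive directions of Section 3, and let $R_1,\dots,R_m$ be the quadratic forms of Lemma A.8 at the grid points. Given $Z$, the variables $\langle g_i,Z\rangle$ are independent centered normals, with variance $R_s$ in group $s$.

Since $k\tau^2/\log m\to\infty$ uniformly over the grid, Lemma A.8 gives $\max_sR_s=1+o_{\mathbb P}(\tau)$ under the null. Put $z=\bar\Phi^{-1}(\alpha/(2N))$. By the union bound, the critical value is at most $z\sqrt{1+o(\tau)}$.

Fix $\kappa'\in(1,\kappa)$. Given $\rho\in\Theta_p(\tau)$, let $s$ be the nearest grid point at or above $p$. The mesh is $o(1/\log n)$, so Lemma A.8 applies. With probability tending to one, uniformly in $p$ and $\rho$, the critical value divided by $\sqrt{R_s}$ is at most $z/\sqrt{1+\tau'}$. On this event, the conditional probability of acceptance is at most $e^{-\Lambda}$, where
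$$\Lambda=\lfloor N/m\rfloor\,\bar\Phi\big(z/\sqrt{1+\tau'}\big).$$
The function $e^{y^2/2}\bar\Phi(y)$ decreases, and $z^2\sim2\log N$. By (13),
$$\Lambda\ge\frac\alpha{4m}\exp\left(\frac{z^2\tau'}{2(1+\tau')}\right)=(\log n)^{e(\kappa')-1-o(1)}\to\infty.$$
The power therefore tends to one uniformly. ∎
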